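# THE OPTIMAL RATE OF STRONGLY CONVEX FEDERATED LEARNING WITH DETERMINISTIC COMPRESSION: A ROOT-MEAN-SQUARE LAW IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Error compensation makes deterministic compressors such as Top-$K$ usable in federated learning. This paper asks how fast any deterministic scheme can be. Worker $i$ of $n$ holds a $\mu$-strongly convex, $L_i$-smooth function on $\mathbb R^d$, with $L_i\ge2\mu$, and uploads $d/\omega_i$ bits per round. We prove that every deterministic protocol, even with a free downlink and unlimited local computation, needs $\Omega(\Theta\log(1/\varepsilon))$ rounds to reach a small accuracy $\varepsilon$, where $\Theta^2=\frac1n\sum_i\omega_i^2L_i/\mu$. We assume that each pair $(L_i,\omega_i)$ is shared by at least four workers, that every $\omega_i$ is at most a small constant times $\Theta$, and that $d$ exceeds a polynomial in $\kappa=\max_iL_i/\mu$ and $1/\varepsilon$. The required dimension does not depend on $n$. A weighted, error-compensated `FedSplit` matches the bound up to a constant when also $\omega_i\ge1$, $\varepsilon\le1/\kappa$ and $d\ge\sqrt\kappa\log(n\kappa/\varepsilon)$. For workers of one type, deterministic compression therefore gains nothing from a growing number of workers, in contrast to randomized compression.

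***Index Terms*—** Federated learning, error compensation, operator splitting, communication complexity, lower bounds

## 1. INTRODUCTION

Federated learning trains a model on devices that keep their data and have slow, unequal uplinks. Operator splitting, as in `FedSplit` [1], reduces the number of messages, while compression shortens them. Khirirat, Magnússon and Johansson [2] combined the two in `Eco-FedSplit`, which uses deterministic compressors and feeds their errors back. Their work raises the question of how much communication this approach can save under the best possible design.

Randomized compressors benefit from averaging. With independent unbiased compression by a factor $\omega$, the method `ADIANA` needs $\tilde O((\omega+\sqrt\kappa+\omega\sqrt{\kappa/n})\log(1/\varepsilon))$ rounds, which saves a factor of up to $\sqrt{\min\{n,\kappa\}}$ in communication [3]. For deterministic compressors, gains are known under extra structure such as rare features [4], and tight analyses exist for specific algorithms [5, 6].

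The published lower bounds that we know of do not exclude a general gain. He et al. [7] prove a bound of order $\omega\sqrt\kappa\log(1/\varepsilon)$ for zero-respecting algorithms that are given a *worst-case* compressor. They point out that better results would need new properties of compressors. The round bounds in [8] also restrict the algorithm. The unrestricted bit bounds [9, 10] do not grow with $\kappa$, and [10] leaves this dependence open.

In this paper we determine the optimal rate over *all* deterministic protocols with given per-round budgets, in high dimension and under Assumption 1 below. The rate is governed by the root mean square $\Theta$ of the numbers $\omega_i\sqrt{L_i/\mu}$. Our main result is the lower bound, Theorem 2. It allows the designer to choose the compressors, to coordinate them across workers, and to use any form of error compensation. In this setting, no property of deterministic compressors can remove the slowdown found in [7]. Theorem 1 shows that a variant of `Eco-FedSplit` attains the bound.

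**Notation and definitions:** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $P_S$ for the orthogonal projection onto a subspace $S$. We let $\mathbf{prox}_{\gamma f}(z)=\operatorname{argmin}_x\{f(x)+\|x-z\|^2/(2\gamma)\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 2. WEIGHTED Eco-FedSplit

We consider the problem
$$\underset{x\in\mathbb R^d}{\text{minimize}}\quad F(x)=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$
where $f_i$ is $\mu$-strongly convex, $L_i$-smooth and known only to worker $i$. Put $L=\max_iL_i$, $\kappa_i=L_i/\mu$ and $\kappa=L/\mu$. Throughout, the minimizer satisfies $\|x^\star\|\le1$, and $\|\nabla f_i(0)\|\le L$ for all $i$.

**Definition 1.** *In each round of a deterministic protocol, worker $i$ sends $B_i$ bits. These are an arbitrary function of $f_i$ and of all bits sent by all workers in earlier rounds. After $T$ rounds, the master outputs a function $\hat x$ of the bits. The protocol is $\varepsilon$-accurate if $\|\hat x-x^\star\|\le\varepsilon$ on every instance of (1).*

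Anything that the master could broadcast is thus available for free. We define
$$\omega_i=\frac d{B_i},\qquad\Theta=\Big(\frac1n\sum_{i=1}^n\kappa_i\omega_i^2\Big)^{1/2}.\tag{2}$$

Our algorithm uses compressors $Q_i$ that satisfy, for some $q_i\ge1$ and $\eta\ge0$,
$$\|Q_i(v)-v\|^2\le(1-1/q_i)^2\|v\|^2+\eta^2.\tag{3}$$
This covers the bounded-error compressors of [2], with $q_i=1$, and Top-$K$, with $q_i=2d/K$ and $\eta=0$. Set
$$\lambda_i=\frac1{8q_i},\qquad M=\max\Big\{\Big(\frac1n\sum_i\frac{\kappa_i}{\lambda_i^2}\Big)^{1/2},\ \max_i\frac1{\lambda_i}\Big\},\qquad\gamma_i=\min\Big\{\frac{\lambda_iM}{L_i},\frac1\mu\Big\}.$$
Starting from $z_i^0=e_i^0=0$, the algorithm iterates
$$\begin{aligned}
x^k&=\frac{\sum_iz_i^k/\gamma_i}{\sum_i1/\gamma_i},& p_i^k&=\mathbf{prox}_{\gamma_if_i}(2x^k-z_i^k),\qquad r_i^k=2(p_i^k-x^k),\\
z_i^{k+1}&=z_i^k+Q_i(e_i^k+\lambda_ir_i^k),& e_i^{k+1}&=e_i^k+\lambda_ir_i^k-Q_i(e_i^k+\lambda_ir_i^k).
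\end{aligned}\tag{4}$$
Only the output of $Q_i$ is uploaded. Unlike in [2], the relaxation acts inside the splitting loop, and its parameters depend on the worker.

**Theorem 1.** *Under (3), the iterates (4) satisfy*
$$\|x^k-x^\star\|^2\le18M\kappa^2\Big(1-\frac1{10M}\Big)^k+22M^2\eta^2.\tag{5}$$
*If $1\le\omega_i\le\Theta$ for all $i$, $\varepsilon\le1/2$ and $d\ge\sqrt\kappa\log(n\kappa/\varepsilon)$, then suitable compressors give an $\varepsilon$-accurate deterministic protocol with $T\le C\Theta\log(\kappa/\varepsilon)$.*

*Proof.* We follow the virtual iterate $z_i+e_i$, as in [11], and omit the index $k$. Let
$$z_i^\star=x^\star-\gamma_i\nabla f_i(x^\star),\qquad a_i=p_i-x^\star,\qquad g_i=\nabla f_i(p_i)-\nabla f_i(x^\star).$$
Optimality of $p_i$ gives
$$2(x-x^\star)-(z_i-z_i^\star)=a_i+\gamma_ig_i,\qquad z_i+r_i-z_i^\star=a_i-\gamma_ig_i.$$
Since $x-x^\star$ is the weighted mean of the vectors $z_i-z_i^\star$, the first identity implies $\sum_i\|a_i+\gamma_ig_i\|^2/\gamma_i=\sum_i\|z_i-z_i^\star\|^2/\gamma_i$. Hence
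$$\sum_i\frac{2\langle r_i,z_i-z_i^\star\rangle+\|r_i\|^2}{\gamma_i}=-4\sum_i\langle a_i,g_i\rangle\le-2\sum_i\Big(\mu\|a_i\|^2+\frac{\|g_i\|^2}{L_i}\Big).\tag{6}$$
Define
$$\Phi=\sum_i\frac{\|z_i+e_i-z_i^\star\|^2+\|e_i\|^2}{\gamma_i\lambda_i},\qquad\Gamma=\sum_i\frac1{\gamma_i\lambda_i}\le2n\mu M.$$
One iteration adds $\lambda_ir_i$ to $z_i+e_i$, and (3) gives $\|e_i^+\|^2\le(1-8\lambda_i)\|e_i\|^2+\lambda_i\|r_i\|^2/8+\eta^2$. Using (6) and $2\langle r_i,e_i\rangle\le\|r_i\|^2/4+4\|e_i\|^2$, we obtain
$$\Phi^+\le\Phi-\mathcal D+\Gamma\eta^2,\qquad\mathcal D=\sum_i\Big(2\mu\|a_i\|^2+\frac{2\|g_i\|^2}{L_i}+\frac{\|r_i\|^2/2+4\|e_i\|^2}{\gamma_i}\Big).$$
From $x-x^\star=a_i-r_i/2$ and $\gamma_i\le1/\mu$, we get $n\mu\|x-x^\star\|^2\le\mathcal D$. Also,
$$z_i+e_i-z_i^\star=(x-x^\star)-r_i/2-\gamma_ig_i+e_i,$$
so $\Phi\le4\Gamma\|x-x^\star\|^2+2M\mathcal D\le10M\mathcal D$. As $\|z_i^\star\|\le3\kappa$, it follows that
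$$\Phi^k\le\Gamma\big[9\kappa^2(1-1/(10M))^k+10M\eta^2\big].$$
Now (5) follows from $n\mu\|x-x^\star\|^2\le\mathcal D\le\Phi+\Gamma\eta^2$.

For the second claim, let $u=\max\{1,\Theta/\sqrt\kappa\}$ and $N_i=\lceil\omega_i/u\rceil\le2\sqrt\kappa$. Worker $i$ splits the coordinates into $N_i$ nearly equal blocks. If $\|v\|\le\eta$, it sends zero. Otherwise it picks the block of largest norm, say with norm $\nu$ and size $m$. It rounds this block to the grid with spacing $2^j/\sqrt m$, where $\nu/2<2^j\le\nu$. The rounding error is at most $\nu/2$, so (3) holds with $q_i=3N_i$.

Since $\frac1n\sum_i\kappa_i\le\min\{\kappa,\Theta^2\}=(\Theta/u)^2$, we have $M\le48\Theta/u\le48\sqrt\kappa$. With $\eta=\varepsilon/(7M)$, it suffices to run $CM\log(\kappa/\varepsilon)$ iterations.

The rounded block is an integer vector of norm at most $3\sqrt m$, and there are $2^{O(m)}$ such vectors. The bound on $\mathcal D$ keeps all compressor inputs polynomial in $n\kappa$, so $j$ takes $O(\log(n\kappa/\varepsilon))$ values. A message therefore fits in $O(d/N_i)$ bits, and an iteration takes $O(u)$ rounds. ∎

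## 3. DETERMINISTIC COMPRESSION - LIMITATIONS

We now show that Theorem 1 cannot be improved, provided that device types repeat and no worker is extremely slow.

**Assumption 1.** *For every $i$, we have $L_i\ge2\mu$ and $\omega_i\le c\,\Theta$, where $c$ is a sufficiently small absolute constant. Each pair $(L_i,B_i)$ is shared by at least four workers.*

**Theorem 2.** *Let Assumption 1 hold, let $\varepsilon\le c$, and let $d\ge(\kappa/\varepsilon)^C$. Every $\varepsilon$-accurate deterministic protocol has*
$$T\ge c\,\Theta\log(1/\varepsilon).$$
*This holds even if all $f_i$ are quadratic and share a linear term.*

When the hypotheses of both theorems hold and $\varepsilon\le1/\kappa$, the optimal number of rounds is therefore $\Theta\log(1/\varepsilon)$, up to absolute constants. We note three consequences of Theorem 2, under its hypotheses.

**More workers do not help.** For $n\ge4$ workers of one type, Assumption 1 only requires $\kappa\ge C$. Theorem 2 then gives
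$$TB_i\ge c\,d\sqrt\kappa\log(1/\varepsilon)\qquad\text{for every }n\text{ and }B_i.$$
This has the same order as sending one bit per coordinate in every iteration of `FedSplit`. Any further deterministic compression is cancelled by extra rounds.

**Bandwidth should follow a cube-root rule.** Hölder's inequality gives
$$\Theta\sum_iB_i\ge\frac d{\sqrt n}\Big(\sum_i\kappa_i^{1/3}\Big)^{3/2},$$
with equality exactly when $B_i$ is proportional to $L_i^{1/3}$. This allocation minimizes $\Theta$ for a given total bandwidth.

**Random bits are necessary for a speedup.** Suppose that a protocol uses $b_0$ random bits in total and is $\varepsilon/3$-accurate with probability above $1/2$ on each instance. Run all seeds in parallel, and output a candidate that lies within $2\varepsilon/3$ of more than half of the candidates. This is an $\varepsilon$-accurate deterministic protocol with budgets $2^{b_0}B_i$. Hence $T\ge c\,2^{-b_0}\Theta\log(1/\varepsilon)$.

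The proof of Theorem 2 builds a chain-structured quadratic while the protocol runs. Such chains are classical [12], and Woodworth and Srebro [13] build them adaptively against deterministic oracle algorithms. Here a worker knows its entire function and may send any message about it. We therefore keep a large set of possible Hessians for each worker.

Our refinement of these sets adapts density restoration from query-to-communication lifting [14]. Random subspaces were used for communication lower bounds in [15, 16]. The two additional ingredients are a lemma that inserts a *common* new direction into all workers' sets, and a construction in which workers of all speeds share one chain.

## 4. PLANTING A VECTOR

Consider subspaces $S\subset\mathbb R^d$ of dimension $\lfloor d/2\rfloor$. For orthogonal subspaces $I$ and $O$, define the *cell*
$$\mathcal C(I,O)=\{S:\ I\subset S,\ O\perp S\}.$$
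Its *rank* is $\dim I+\dim O$, and its *free space* is $E=(I+O)^\perp$. A *subcell* is obtained by enlarging $I$ and $O$. Each cell has a uniform probability measure, invariant under rotations of $E$. Given a Borel set $\mathcal A$ of subspaces, the *density* of a cell is the measure of its intersection with $\mathcal A$.

**Lemma 1.** *There is an absolute constant $\delta\in(0,1/100)$ such that the following holds for $d\ge C$. Let $\mathcal C(I,O)$ have rank at most $d/10$ and density $w\ge e^{-Kd}$, where $K\ge1$. Suppose that every subcell whose rank is larger by at most three has density at most $e^{4\delta d}w$.*

*Fix $a\in E$ with $\|a\|^2\le\delta$. Call $v\in E\setminus\{0\}$ admissible if $\mathcal C(I,O+\mathbb Rv)$ has density at least $we^{-16\|a\|^2d}/d$. Then admissible vectors exist. Let $\psi(v)$ be the distance from $v$ to the admissible set, truncated at one. If $y$ is uniform on the unit sphere of a subspace of codimension at most $p$ in $E$, then*
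$$\mathbb E\,\psi(y+a)\le C\sqrt{(K+p)/d}.$$
*The same holds with $\mathcal C(I+\mathbb Rv,O)$ in the definition of admissibility.*

*Proof.* We prove the first version. The second follows by exchanging $S$ and $S^\perp$. We steer a Brownian motion with a drift of small energy, in the spirit of [17].

Let $D=\dim E$, let $P$ be the projection onto $S^\perp\cap E$, and let $k$ be the rank of $P$. Then $0.43\le k/D\le0.57$. Let $W_t$ be a standard Brownian motion in $E$, independent of $S$, and put $V_t=PW_t/\sqrt k$. Write $\mathbb P_0$ for the law in which $S$ is uniform in the cell, and let $\mathbb P=\mathbb P_0(\,\cdot\mid S\in\mathcal A)$.

*Step 1: three estimates.* Fix $t\in(0,1]$. Let $e\in E$ be a unit vector and $A$ a symmetric operator on $E$, both functions of $V_t$. We claim that, for an absolute $c_0>0$ and all $s>0$,
$$\mathbb P(V_1\text{ is not admissible})\le e^{-16\|a\|^2d}/d,\tag{7}$$
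$$\mathbb P(\|Pe\|^2<1/4)\le e^{(4\delta-c_0)d},\tag{8}$$
$$\mathbb P\Big(\big|\operatorname{tr}\big((P-\tfrac kD\mathrm{Id})A\big)\big|>(2+s)\|A\|_F\Big)\le2e^{(K-c_0s^2)d}.\tag{9}$$

By rotation invariance, under $\mathbb P_0$ and given $V_t=v$, the subspace $S$ is uniform in $\mathcal C(I,O+\mathbb Rv)$. Bayes' rule then gives (7). In particular, admissible vectors exist.

The conditional mean of $P$ is the identity on $\mathbb Rv$ and $(k-1)/(D-1)$ times the identity on $E\cap v^\perp$. It lies within Frobenius distance two of $(k/D)\mathrm{Id}$. We use the fact that a function on $SO(m)$ that is $1$-Lipschitz for $\|\cdot\|_F$ deviates from its Haar mean by more than $s$ with probability at most $2e^{-(m-2)s^2/24}$ [18, Theorem 5.17].

As a function of a rotation of $E\cap v^\perp$, the quantity $\operatorname{tr}(PA)$ is $2\|A\|_F$-Lipschitz. Together with $\mathbb P\le e^{Kd}\mathbb P_0$, this proves (9). Taking $A=ee^T$, for which the conditional mean of $\operatorname{tr}(PA)$ is at least $0.4$, also gives $\mathbb P_0(\|Pe\|^2<1/4)\le e^{-c_0d}$.

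Under $\mathbb P_0$ and given both $V_t=v$ and $Pe$, the subspace $S$ is uniform in the subcell obtained by adding $v$ and $Pe$ to $O$, and $e-Pe$ to $I$. This subcell has density at most $e^{4\delta d}w$, so Bayes' rule gives (8). We now fix $\delta<\min\{c_0/40,1/100\}$.

*Step 2: the drift.* Let $Z$ be a standard Gaussian vector in $E$, and define
$$\Psi(t,v)=\mathbb E\,\psi\big(v+\sqrt{(1-t)/D}\,Z\big).$$
For $t<1$, we have
$$\partial_t\Psi+\frac{\Delta\Psi}{2D}=0,\qquad\|\nabla\Psi\|\le1,\qquad\|\nabla^2\Psi\|_F\le\sqrt{\frac D{1-t}}.\tag{10}$$
The last bound is Bessel's inequality, applied to $\nabla^2\Psi=\sqrt{D/(1-t)}\,\mathbb E[\nabla\psi\,Z^T]$.

Put $Y_t=V_t+(1-t)a$. Let $e_t$ be the unit vector in the direction of $\nabla\Psi(t,Y_t)$, or a fixed unit vector if this gradient vanishes. By Girsanov's theorem, there is a measure $\mathbb Q$ under which $V_t$ has drift $4\|a\|Pe_t$. The corresponding drift of $W_t$ has squared norm at most $16\|a\|^2d$. Thus $d\mathbb Q/d\mathbb P$ has second moment at most $e^{16\|a\|^2d}$, and every event $\mathcal E$ satisfies
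$$\mathbb Q(\mathcal E)\le e^{8\|a\|^2d}\,\mathbb P(\mathcal E)^{1/2}.\tag{11}$$

*Step 3: comparison.* Apply Itô's formula on $[0,t']$ and let $t'\uparrow1$. This gives
$$\mathbb E_{\mathbb Q}\psi(V_1)-\Psi(0,a)=\int_0^1\mathbb E_{\mathbb Q}\Big[\langle\nabla\Psi,4\|a\|Pe_t-a\rangle+\frac1{2k}\operatorname{tr}\big((P-\tfrac kD\mathrm{Id})\nabla^2\Psi\big)\Big]dt.$$
The inner product is nonnegative when $\|Pe_t\|^2\ge1/4$, and it is always at least $-1$. By (8) and (11), its expectation is at least $-e^{-c_0d/4}$.

By (9)–(11), the trace term has expected absolute value at most $C\sqrt{K/(d(1-t))}$. By (7) and (11), $\mathbb E_{\mathbb Q}\psi(V_1)\le d^{-1/2}$. Therefore
$$\mathbb E\,\psi(a+Z/\sqrt D)=\Psi(0,a)\le C\sqrt{K/d}.$$
Finally, take $y$ to be the normalized projection of $Z$ onto the given subspace. Then $\mathbb E\|y-Z/\sqrt D\|\le C\sqrt{(p+1)/d}$, and $\psi$ is $1$-Lipschitz. ∎

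## 5. PROOF OF THEOREM 2

Fix an integer $R\ge\sqrt{176/\delta}$, and set
$$u=\frac\Theta{4\sqrt\kappa},\qquad\tau=\sqrt{\frac{32}\kappa},\qquad\Lambda=\frac{\delta u}{4(R^2+1)},\qquad H=\Big\lceil\frac{C_1}\tau\log\frac\kappa\varepsilon\Big\rceil,$$
where $C_1$ is a large absolute constant. The ratio $\Lambda/\tau$ is an absolute constant times $\Theta$. It therefore suffices to defeat every protocol with
$$T\le\frac\Lambda{2\tau}\log\frac1\varepsilon.\tag{12}$$

The adversary works in steps $t=0,\dots,H-1$. In step $t$, it chooses unit vectors $y_t$ and then $z_t$, each orthogonal to all earlier ones. The minimizer will be close to
$$x=\sum_{t<H}\xi_ty_t,\qquad\xi_t=\tfrac12\sqrt{1-e^{-2\tau}}\,e^{-\tau t},\qquad\|x\|\le\tfrac12.$$
We first describe the linear relations that we want, and then show how to impose them.

### 5.1. Teams and links

Form as many *teams* as possible, each consisting of four workers with equal $(L_i,B_i)$. The teams contain at least $4/7$ of the workers of each type. Counting one member per team, we get $\sum_{\rm teams}\kappa_i\omega_i^2\ge n\Theta^2/7$.

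Discard the teams with $\omega_i<u$. They contribute at most $n\Theta^2/64$ to this sum. Give each remaining team the parameters
$$m=\lfloor\omega_i/u\rfloor\ge\omega_i/(2u),\qquad J=(R^2+1)m.$$
Then
$$\sum_{\rm teams}\kappa_im^2\ge\frac{n\Theta^2}{32u^2}=\frac{n\kappa}2,\qquad\tau J\le\frac14,\tag{13}$$
where the second bound uses $\omega_i\le c\Theta$.

Fix a team, and divide the steps into periods of length $J$. Let $X_k$ be the part of the sum $x$ coming from the first $m$ steps of period $k\ge0$. Let $G_k$ be the part coming from the other $R^2m$ steps. Put
$$\rho=e^{-\tau J},\qquad s=1-\rho^2,\qquad g=\|G_k\|^2/\|X_k\|^2.$$
The ratio $g$ is independent of $k$. We have $\|X_{k+1}\|=\rho\|X_k\|$, $\rho^2\ge1/2$, $s\ge\tau J$ and $R^2/2\le g\le R^2$.

Let $\alpha=s/(4(1+R^2))$, and choose $\beta$ to solve
$$\alpha s-\beta(g+\rho^2)=(1+R^2)\big(\alpha^2+g\beta^2+\rho^2(\alpha+\beta)^2\big).\tag{14}$$
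For $0\le\beta\le\alpha s/g$, the right side lies between $0$ and $3\alpha s/4$. By continuity, there is a solution with
$$\frac{\tau^2m^2}{16}\le\frac{\alpha s}{4(g+1)}\le\beta\le\frac{\alpha s}g.\tag{15}$$

Define the *links*
$$\ell_k=\alpha X_k-\beta G_k-(\alpha+\beta)X_{k+1},\qquad v_k^\pm=\ell_k\pm R\|\ell_k\|z_{t(k)},$$
where $t(k)$ is the last step of $X_{k+1}$. With $\theta=\beta g/\alpha\in(0,1]$, the definitions and (14) give
$$\langle v_k^\pm,G_k+\theta X_k\rangle=0,\qquad\langle v_k^\pm,X_k+G_k+X_{k+1}\rangle=\|v_k^\pm\|^2.\tag{16}$$

Two members of the team handle the even links, and two handle the odd links. In each pair, one uses the sign $+$ and the other uses $-$.

A member handles link $k$ during a *cycle*, which consists of periods $k$ and $k+1$. During this cycle, it is to add the following vectors to the spaces $I,O$ of its cell.

1. In each step $t$ of $G_k$, add $y_t+\xi_t\theta X_k/\|G_k\|^2$ to $O$.
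2. In step $t(k)$, add $z_{t(k)}\pm\ell_k/(R\|\ell_k\|)$ to $I$. This vector is parallel to $v_k^\pm$.
3. In each step $t$ of $G_{k+1}$, add $y_t+\xi_tA_k/\|G_{k+1}\|^2$ to $O$, where $A_k=(1-\theta)X_k+X_{k+1}-v_k^\pm$.

During period $0$, the members that handle odd links add each $y_t$ to $O$. We count this as a cycle too.

These requirements are compatible. A vector in item 1 has inner product $\xi_t(-\beta+\theta\alpha/g)=0$ with $v_k^\pm$. By (16), $A_k\perp v_k^\pm$, so the vectors in item 3 are also orthogonal to $v_k^\pm$. The same relation shows that $\|A_k\|^2\le2\|X_k\|^2$.

Each added vector equals the newest unit vector plus a shift $a$ in the span of earlier unit vectors of the same cycle. Over one cycle,
$$\sum\|a\|^2\le\frac1g+\frac1{R^2}+\frac2{\rho^2g}\le\frac{11}{R^2}\le\frac\delta{16}.\tag{17}$$
This bound does not depend on $m$, which is why teams of different speeds can use the same vectors $y_t$.

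Summing the vectors in items 1 and 3 with weights $\xi_t$ shows that every $S$ in the resulting cell satisfies
$$P_S(X_k+G_k+X_{k+1}+G_{k+1})=v_k^\pm.$$
When we sum over the team, the terms in $z_{t(k)}$ cancel and the links telescope. Incomplete cycles and the final boundary term involve only the last $3J$ steps, whose contribution to $x$ has norm $O(e^{-\tau H})$. Thus
$$\Big\|\sum_{i\in\rm team}P_{S_i}x-2(\alpha+\beta)X_0+2\beta x\Big\|\le Ce^{-\tau H}.\tag{18}$$

### 5.2. The instance

By (13) and (15), $\frac1n\sum_{\rm teams}L_i\beta\ge\mu$. We can therefore choose $\sigma\in(0,1]$ so that $h_i=\sigma L_i/2$ satisfies the first equation in
$$\frac2n\sum_{\rm teams}h_i\beta=\mu,\qquad b=\frac2n\sum_{\rm teams}h_i(\alpha+\beta)X_0.\tag{19}$$
The second equation defines $b$. Here $\alpha$, $\beta$ and $X_0$ depend on the team. The vector $b$ is known after the first $m_{\max}$ steps, where $m_{\max}$ is the largest $m$.

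Set $h_i=0$ for workers outside the remaining teams. Worker $i$ will receive
$$f_i(v)=\frac\mu2\|v\|^2+\frac{h_i}2\|P_{\hat S_i}v\|^2-\langle b,v\rangle.\tag{20}$$
This function is $\mu$-strongly convex and $L_i$-smooth, and $\|b\|\le L$.

Before giving a subspace to a worker, we round it by a fixed Borel rule to a finite net. The net is fine enough that the projection changes by at most $1/d$ in norm. All sets below are then Borel, whatever the protocol.

### 5.3. The adversary

For each team member, the adversary keeps a set $\mathcal A$, a cell $\mathcal C(I,O)$ and an orthogonal matrix $U$. It maintains the following invariant:

> For every $S\in\mathcal A\cap\mathcal C(I,O)$, the rounded subspace $US$ produces the bits recorded so far for that worker.

Initially $\mathcal A$ contains all subspaces, $I=O=\{0\}$ and $U=\mathrm{Id}$. To *rotate the state* by $Q$ means to replace $(\mathcal A,I,O,U)$ by $(Q\mathcal A,QI,QO,UQ^{-1})$. This preserves the invariant and all corresponding densities. It increases $\|U-\mathrm{Id}\|$ by at most $\|Q-\mathrm{Id}\|$.

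Each step has three parts.

**(a) Refinement.** Consider a worker that is starting a cycle. Suppose that some subcell, of rank larger by at most $2J+3$, has density more than $e^{\delta d}$ times the current density. Then pass to this subcell, and repeat until none exists.

**(b) New vectors.** The following procedure is used first for $y_t$ and then for $z_t$. Let $\mathcal W$ be the span of the unit vectors already chosen, together with $\hat x$ if the protocol has ended.

For a candidate unit vector $y\perp\mathcal W$, each worker has its own vector $y'$, the normalized projection of $y$ onto $(\mathcal W+I+O)^\perp$. Suppose that Section 5.1 asks this worker to add $y+a$. Apply Lemma 1 with the shift $a'=P_Ea$, and choose an admissible $v$ whose direction is within $2\psi(y'+a')+1/d$ of the direction of $y'+a'$. This is possible because $\|y'+a'\|\ge1$. If $\psi(y'+a')=1$, any admissible $v$ will do.

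Add $v$ to the prescribed space. Then rotate the state, in a plane inside the old free space, so that $v$ becomes parallel to $y'+a'$. Finally, whether or not a vector was added, rotate the state in the plane of $y'$ and $y$ so that $y'$ becomes $y$. This last rotation fixes $\mathcal W$ pointwise. The common choice of $y$ is specified below.

**(c) Messages.** Give the $j$-th bit sent by worker $i$ the time $j/B_i$. A bit depends only on bits with smaller times. If $t\ge m_{\max}$, process in order of time the bits with times in
$$\big((t-m_{\max})\Lambda,\ (t-m_{\max}+1)\Lambda\big].$$
For a team member, record a value of the bit that retains at least half of the current density, and shrink $\mathcal A$ accordingly. The bits of the other workers are determined by (20).

We now verify that this procedure is valid and that its rotations are small.

*The prescribed relations hold exactly.* During a cycle, the rotated copies of the spaces $I,O$ obtained at its refinement are orthogonal to all unit vectors chosen in that cycle. This follows by induction from the choice of $y'$. The remaining parts of $I,O$ are spanned by the vectors prescribed in that cycle.

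By the compatibility shown in Section 5.1, a shift $a$ intended for $O$ is therefore orthogonal to $I$, and vice versa. So $a-a'$ already lies in the prescribed space, and after part (b) that space contains $y+a$. Previously prescribed vectors lie in $\mathcal W\cap(I+O)$ and are fixed by both rotations.

*Lemma 1 always applies.* Let $w_0$ be the density just after refinement. During the cycle, the worker sends at most
$$2J\Lambda B_i+1\le\delta d/2+1\le\delta d$$
bits and adds at most $2J$ vectors. By (17), its density stays above
$$2^{-\delta d}e^{-\delta d}d^{-2J}w_0\ge e^{-3\delta d}w_0,$$
since $J\le H$ and $d\ge(\kappa/\varepsilon)^C$. Every subcell considered in Lemma 1 has density at most $e^{\delta d}w_0$, because the refinement had stopped and $\mathcal A$ has only shrunk, up to rotation. This gives the required ratio $e^{4\delta d}$.

There are at most $H$ cycles, so the density is always at least $e^{-3\delta Hd}$. Each refinement multiplies the density by more than $e^{\delta d}$, and a density cannot exceed one. Hence there are at most $3H$ refinements. The rank is therefore at most
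$$3H(2J+3)+2H\le11H^2\le d/10.$$
We may take $K=H$ and $p=2H+1$ in Lemma 1.

*The rotations are small on average.* Draw $y$ uniformly from the unit sphere of $\mathcal W^\perp$. For each worker, $y'$ is then uniform on the unit sphere of $(\mathcal W+I+O)^\perp$. The rank bound gives $\mathbb E\|y-y'\|\le CH/\sqrt d$, and Lemma 1 gives $\mathbb E\,\psi(y'+a')\le C\sqrt{H/d}$.

Consequently, some $y$ increases the average of $\|U_i-\mathrm{Id}\|$ over team members by at most $CH/\sqrt d$. The adversary chooses such a $y$. After all steps,
$$\frac1n\sum_{i\text{ in a team}}\|U_i-\mathrm{Id}\|\le CH^2/\sqrt d.\tag{21}$$
Only this average is needed, so the dimension need not grow with $n$.

### 5.4. The protocol fails

All final densities are positive. For each team member, choose $S_i$ in the intersection of its final set and cell, and let $\hat S_i$ be the rounding of $U_iS_i$. By the invariant, the protocol produces the recorded bits on the instance (20), and hence outputs $\hat x$.

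Multiply (18) by $h_i/n$ and sum over the teams. With (19), (21) and the rounding error, this gives
$$\|\nabla F(x)\|\le CL\big(e^{-\tau H}+H^2/\sqrt d\big)\le\mu\varepsilon,$$
by the choices of $H$ and $d$. Thus $\|x-x^\star\|\le\varepsilon$. In particular $\|x^\star\|\le1$, so the instance is valid.

All bits are fixed before step $t_1=m_{\max}+\lceil T/\Lambda\rceil$. By (12) and (13),
$$\tau t_1\le\tfrac12\log(1/\varepsilon)+\tfrac14,$$
so $t_1<H$. Every $y_t$ with $t\ge t_1$ is orthogonal to $\hat x$. Therefore
$$\|\hat x-x\|\ge\tfrac12\sqrt{e^{-2\tau t_1}-e^{-2\tau H}}\ge\sqrt\varepsilon/4>2\varepsilon$$
for $\varepsilon<1/64$. Hence $\|\hat x-x^\star\|>\varepsilon$, which proves Theorem 2. ∎

## 6. CONCLUSION

We determined, up to constants, the number of rounds that deterministic federated learning needs under per-round bit budgets, in the high-dimensional regime covered by Theorems 1 and 2. The answer is the root mean square of $\omega_i\sqrt{L_i/\mu}$ times $\log(1/\varepsilon)$, and operator splitting with error compensation attains it. For workers of one type, the gain that randomized compression draws from many workers cannot be reproduced by any deterministic design.

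The lower bound concerns worst-case instances and the number of rounds. It does not bound the bits actually used by protocols in which workers stay silent depending on their data. We have not determined the sharp constant, or whether a dimension polynomial in $\kappa$ and $\log(1/\varepsilon)$ is enough.

## 7. REFERENCES

[1] R. Pathak and M. J. Wainwright, "FedSplit: An algorithmic framework for fast federated optimization," in *NeurIPS*, 2020.

[2] S. Khirirat, S. Magnússon, and M. Johansson, "Eco-FedSplit: Federated learning with error-compensated compression," in *ICASSP*, 2022.

[3] Y. He, X. Huang, and K. Yuan, "Unbiased compression saves communication in distributed optimization: When and how much?," arXiv:2305.16297, 2023.

[4] P. Richtárik, E. Gasanov, and K. Burlachenko, "Error feedback shines when features are rare," arXiv preprint, 2023.

[5] C.-Y. Lin, V. Kostina, and B. Hassibi, "Differentially quantized gradient methods," arXiv:2002.02508, 2020.

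[6] D. Berg Thomsen, A. Taylor, and A. Dieuleveut, "A tight theory of error feedback algorithms in distributed optimization," arXiv:2605.31594, 2026.

[7] Y. He, X. Huang, Y. Chen, W. Yin, and K. Yuan, "Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression," arXiv:2305.07612, 2023.

[8] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," in *NeurIPS*, 2015.

[9] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *Journal of Complexity*, vol. 3, 1987.

[10] D. Alistarh and J. H. Korhonen, "Towards tight communication lower bounds for distributed optimisation," arXiv:2010.08222, 2020.

[11] S. U. Stich, J.-B. Cordonnier, and M. Jaggi, "Sparsified SGD with memory," in *NeurIPS*, 2018.

[12] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

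[13] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *NeurIPS*, 2016.

[14] M. Göös, T. Pitassi, and T. Watson, "Query-to-communication lifting for BPP," in *FOCS*, 2017.

[15] B. Klartag and O. Regev, "Quantum one-way communication can be exponentially stronger than classical communication," in *STOC*, 2011.

[16] Y. Dagan, G. Kur, and O. Shamir, "Space lower bounds for linear prediction in the streaming model," in *COLT*, 2019.

[17] J. Lehec, "Representation formula for the entropy and functional inequalities," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, vol. 49, 2013.

[18] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press, 2019.
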